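# Split variational inclusion problem and fixed point problem for a nonexpansive semigroup: fourth-power and oscillation criteria for the shrinking projection method

Claude

*Autonomous unpublished manuscript*

**Abstract** Chang, Zhao, Ma and Wang proposed a shrinking projection method for finding a common solution of a split variational inclusion and a fixed point problem for a semigroup in Hilbert spaces. Their convergence theorem assumes a regularity property of the iterates. We replace it by conditions on the lengths $t_n$ of the intervals over which the semigroup is averaged, and we remove the assumptions of a bounded solution set and a strongly positive adjoint.

Suppose that a common solution exists, the coefficients stay away from one, the resolvent parameters stay away from zero, and the cuts have no tolerance. Then the iterates converge strongly to the nearest common solution if $\sum\min\{1,t_n\}^4=\infty$. For a constant resolvent parameter they also do so if $\{t_n\}$ has infinite quadratic variation. For a constant resolvent parameter and nonincreasing $\{t_n\}$, the condition $\sum t_n^4=\infty$ is necessary and sufficient for the method to solve every such problem. In particular, shortening the intervals can restore convergence to a solution.

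**MSC:** 47H20; 47J25.

**Key Words:** split variational inclusion problem; nonexpansive semigroup; shrinking projection method; quadratic variation.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Let $B_1,B_2$ be maximal monotone operators on $H_1,H_2$, with resolvents $J_r^{B_i}=(I+rB_i)^{-1}$. The *split variational inclusion problem* of Moudafi [1] asks for a point of
$$\Omega=\{x\in H_1:\ 0\in B_1x,\ 0\in B_2(Ax)\}.$$

A *semigroup* on $H_1$ is a family $\mathfrak T=\{T(s):s\ge0\}$ of self-mappings with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. It is *nonexpansive* if every $T(s)$ is nonexpansive. In [2] it is called *asymptotically nonexpansive* if, for some $k_n\ge1$ with $k_n\to1$,
$$\|T^n(s)x-T^n(s)y\|\le k_n\|x-y\|\qquad(x,y\in H_1,\ n\ge1,\ s\ge0).\tag{1.1}$$
We write $\mathrm{Fix}(\mathfrak T)$ for the set of common fixed points, and put
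$$\Gamma=\Omega\cap\mathrm{Fix}(\mathfrak T),\qquad M_tx=\frac1t\int_0^tT(s)x\,ds .$$

Byrne et al. [3] approximated points of $\Omega$ by iterating
$$U_r=J_r^{B_1}\big(I-\gamma A^*(I-J_r^{B_2})A\big),\qquad \gamma>0,\quad\gamma\|A\|^2<2.\tag{1.2}$$
Kazmi and Rizvi [4] added a fixed point constraint, and Chen [5] considered constraints given by semigroups.

For nonexpansive semigroups, the hybrid method of Nakajo and Takahashi [6] and the shrinking projection method of Takahashi, Takeuchi and Kubota [7] use $M_{t_n}$ with $t_n\to\infty$. Saejung [8] used $T(t_n)$ instead, assuming $\liminf t_n=0<\limsup t_n$ and $t_{n+1}-t_n\to0$. Chancelier [9] extended both approaches to compositions. None of [6–9] allows $t_n\to0$.

Chang, Zhao, Ma and Wang [2] studied the scheme $C_1=H_1$, $x_1=x_0$,
$$\begin{cases}
u_n=U_{r_n}x_n,\\
y_n=\alpha_nx_n+(1-\alpha_n)\dfrac1{s_n}\displaystyle\int_0^{s_n}T^n(s)u_n\,ds,\\
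C_{n+1}=\{z\in C_n:\|y_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
x_{n+1}=P_{C_{n+1}}x_0,
\end{cases}\tag{1.3}$$
where $0<a\le\alpha_n<c<1$, $r_n\ge b>0$, $s_n>0$ and $\theta_n=(1-\alpha_n)(k_n^2-1)\sup_{p\in\Gamma}\|x_n-p\|^2$. Their Theorem 3.2 gives strong convergence to a point of $\Gamma$ if $A^*$ is strongly positive, $\Gamma$ is nonempty and bounded, and
$$\lim_{n\to\infty}\Big\|(I-T(h))\Big(\frac1{s_n}\int_0^{s_n}T^n(s)x_n\,ds\Big)\Big\|=0\qquad(h>0).\tag{1.4}$$

Condition (1.4) involves the iterates, and we shall see that it is equivalent to the conclusion. We therefore ask which choices of $s_n$ make (1.3) work. Put $t_n=ns_n$, and assume $\Gamma\ne\emptyset$, $0\le\alpha_n\le c<1$ and $r_n\ge b>0$. One may always take $k_n=1$ (Lemma 2.1), so let $\theta_n=0$. We prove the following.

1. The iterates converge to $P_\Gamma x_0$ if $\sum\min\{1,t_n\}^4=\infty$.
2. They also converge to $P_\Gamma x_0$ if $\{t_n\}$ has infinite quadratic variation and $\{r_n\}$ has finite quadratic variation.
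3. For constant $r_n$, these two conditions cover all successful choices among products of a nonincreasing sequence and a finitely valued sequence. For any other $\{t_n\}$ of this form there is a problem in $\ell^2$ on which (1.3) converges to a point outside $\Gamma$.

For example, let $r_n$ be constant. Then $s_n=n^{-\kappa}$ works for all problems exactly when $\kappa\le5/4$. The choice $t_n=n^{-1/3}$ can fail, whereas the smaller choice $t_n=(2+(-1)^n)/(3\sqrt n)$ never does.

## 2 Preliminaries

For a nonempty closed convex set $C$ and $y\in C$, we have $y=P_Cx$ if and only if $\langle y-x,z-y\rangle\ge0$ for all $z\in C$. In that case
$$\|z-y\|^2\le\|z-x\|^2-\|y-x\|^2\qquad(z\in C).\tag{2.1}$$
If $f:[0,t]\to H_1$ is continuous with mean $\bar f$, then for every $y\in H_1$
$$\frac1t\int_0^t\|f-y\|^2-\|\bar f-y\|^2=\frac1t\int_0^t\|f-\bar f\|^2=\frac1{2t^2}\int_0^t\!\!\int_0^t\|f(s)-f(s')\|^2\,ds\,ds'.\tag{2.2}$$

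**Lemma 2.1** A semigroup satisfying (1.1) is nonexpansive, and $\frac1{s_n}\int_0^{s_n}T^n(s)x\,ds=M_{ns_n}x$.

**Proof** We have $T^n(s)=T(ns)$. Hence $T(s)=T^n(s/n)$ is $k_n$-Lipschitz for every $n$, and so it is nonexpansive. The formula follows by a change of variable. ∎

Other authors use the term "asymptotically nonexpansive" for the wider class in which the Lipschitz constant of $T(s)$ tends to one as $s\to\infty$. That class is not treated here.

**Lemma 2.2** (see [10, Chapter 23] and [2, Lemma 3.1]) For a maximal monotone operator $B$, both $J_r^B$ and $I-J_r^B$ are firmly nonexpansive, and
$$\|J_r^Bx-J_{r'}^Bx\|\le|1-r'/r|\,\|x-J_r^Bx\|.$$
In particular, $\|x-J_b^Bx\|\le2\|x-J_r^Bx\|$ for $r\ge b$. The mapping $U_r$ is nonexpansive and fixes every point of $\Omega$.

**Lemma 2.3** Let $\mathfrak T$ be a nonexpansive semigroup on $H_1$ and $x\notin\mathrm{Fix}(\mathfrak T)$. There are $y\in H_1$ and $\kappa,\delta>0$ such that
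$$\|T(s)u-y\|^2-\|T(s')u-y\|^2\ge\kappa(s'-s)$$
whenever $\|u-x\|\le\delta$ and $0\le s\le s'\le\delta$.

**Proof** We use the generation theorem of Kōmura and Crandall–Pazy [11, Theorems 3.1 and 4.1]. It provides a maximal monotone operator $F$ with dense domain such that, for $u\in D(F)$, the orbit of $u$ is Lipschitz and $-\frac d{ds}T(s)u\in F(T(s)u)$ almost everywhere.

Put $y=(I+F)^{-1}x$ and $w=x-y\in Fy$. Monotonicity gives
$$\|T(s)u-y\|^2-\|T(s')u-y\|^2\ge2\int_s^{s'}\langle w,T(\xi)u-y\rangle\,d\xi$$
for $u\in D(F)$, and by density for all $u$. If $w=0$, the choice $u=x=y$, $s=0$ would give $x\in\mathrm{Fix}(\mathfrak T)$. Hence $\kappa=\|w\|^2>0$. The integrand is at least $\kappa/2$ when $u$ is near $x$ and $\xi$ is near $0$. ∎

## 3 Main Results

In this section we assume:

(i) $\mathfrak T$ is a nonexpansive semigroup on $H_1$, $\Gamma\neq\emptyset$, and $\gamma$ is as in (1.2);

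(ii) $0\le\alpha_n\le c<1$, $r_n\ge b>0$ and $t_n=ns_n>0$.

The set $\Gamma$ is closed and convex. It is the zero set of the continuous function
$$R(x)=\|x-J_b^{B_1}x\|+\|Ax-J_b^{B_2}Ax\|+\sup_{0\le h\le1}\|x-T(h)x\|.$$
The *quadratic variation* of a real sequence is
$$V_2(\{a_n\})=\sup_{n_1<n_2<\dots}\ \sum_j(a_{n_{j+1}}-a_{n_j})^2 .$$

Suzuki [12] studied characterizations of the common fixed points of a semigroup. We need a quantitative one in terms of a single mean.

**Lemma 3.1** For all $x\in H_1$ and $t>0$,
$$\min\{1,t\}\sup_{0\le h\le1}\|x-T(h)x\|\le18\,\|x-M_tx\|.$$

**Proof** Put $\Delta(s)=\|x-T(s)x\|$. Since $\|T(s)x-T(s')x\|\le\Delta(|s-s'|)$, identity (2.2) gives
$$\|x-M_tx\|^2\ge\frac1t\int_0^t\Delta(s)^2ds-\frac1{t^2}\int_0^t(t-s)\Delta(s)^2ds=\frac1{t^2}\int_0^ts\,\Delta(s)^2ds.$$
Let $h\le t/2$. From $\Delta(h)\le\Delta(s)+\Delta(s+h)$ we get
$$s\Delta(h)^2\le2s\Delta(s)^2+2(s+h)\Delta(s+h)^2.$$
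Integration over $[0,t/2]$ yields $\Delta(h)^2\le32\|x-M_tx\|^2$. Finally, $\Delta$ is subadditive, and any $h\le1$ is a sum of $\lceil2/t\rceil\le3/\min\{1,t\}$ numbers in $[0,t/2]$. ∎

The next lemma adapts the estimate for compositions in [9, Lemma 13].

**Lemma 3.2** Let $p\in\Gamma$, $x\in H_1$, $r\ge b$ and $t>0$. Put $u=U_rx$, $z=M_tu$ and $E=2\|x-p\|\,\|x-z\|$. There is a constant $K$, depending only on $\gamma$ and $\|A\|$, such that
$$\frac1t\int_0^t\|T(s)u-z\|^2ds\le E,\tag{3.1}$$
$$\|x-J_b^{B_1}x\|+\|Ax-J_b^{B_2}Ax\|+\|x-M_tx\|\le K\sqrt E,\tag{3.2}$$
$$\|U_rx-U_{r'}x\|\le Kb^{-1}|r-r'|\sqrt E\qquad(r'>0).\tag{3.3}$$

**Proof** Put $e=(I-J_r^{B_2})Ax$ and $x'=x-\gamma A^*e$. Firm nonexpansiveness gives $\langle e,Ax-Ap\rangle\ge\|e\|^2$, and hence
$$\|u-p\|^2+\|x'-u\|^2\le\|x'-p\|^2\le\|x-p\|^2-\gamma(2-\gamma\|A\|^2)\|e\|^2 .$$
By (2.2), $\|z-p\|^2+\frac1t\int_0^t\|T(s)u-z\|^2ds\le\|u-p\|^2$. Thus $\|z-p\|\le\|x-p\|$, and
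$$\frac1t\int_0^t\|T(s)u-z\|^2ds+\|x'-u\|^2+\gamma(2-\gamma\|A\|^2)\|e\|^2\le\|x-p\|^2-\|z-p\|^2\le E.$$
This proves (3.1). It also bounds $\|e\|$, $\|x-x'\|$, $\|x'-u\|$ and $\|x-u\|$ by multiples of $\sqrt E$. Moreover $\|x-z\|^2\le E$, because $\|x-z\|\le2\|x-p\|$.

Now (3.2) follows from Lemma 2.2 and the inequalities
$$\|x-J_r^{B_1}x\|\le\|x-u\|+\|x'-x\|,\qquad\|x-M_tx\|\le\|x-z\|+\|u-x\|.$$
Lemma 2.2 also gives $\|U_rx-U_{r'}x\|\le|1-r'/r|\,(\|x'-u\|+\gamma\|A\|\|e\|)$, which proves (3.3). ∎

**Theorem 3.3** Under (i) and (ii), let $\{x_n\}$ be generated by (1.3) with any $\theta_n\ge0$ tending to zero. Then $\{x_n\}$ converges strongly to some $x^*\in\Omega$. We have $x^*=P_\Gamma x_0$ if and only if (1.4) holds, and this is the case whenever $\limsup t_n>0$.

Suppose in addition that $\sum\theta_n<\infty$, and put $d=\mathrm{dist}(x_0,\Gamma)$. Then
$$\sum_n\min\{1,t_n\}^4R(x_n)^4\le K_1d^2\Big(d^2+\sum_n\theta_n\Big),\tag{3.4}$$
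where $K_1$ depends only on $c$, $\gamma$ and $\|A\|$. Moreover $x^*=P_\Gamma x_0$ under either of the following conditions:

(a) $\sum_n\min\{1,t_n\}^4=\infty$;

(b) $V_2(\{t_n\})=\infty$ and $V_2(\{r_n\})<\infty$.

**Proof** Put $p=P_\Gamma x_0$ and $v_n=M_{t_n}u_n-x_n$, so that $y_n=x_n+(1-\alpha_n)v_n$. The first two steps follow the usual argument for methods of this type [7, 13].

*Step 1. The sequence converges.* Each $C_n$ is closed and convex. It contains $\Gamma$, since $M_{t_n}U_{r_n}$ is nonexpansive and fixes the points of $\Gamma$. By (2.1),
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2\quad(m\ge n),\qquad\|x_n-p\|^2\le d^2-\|x_n-x_0\|^2.\tag{3.5}$$
Hence $x_n\to x^*$ for some $x^*$ with $\|x^*-x_0\|\le d$. In particular, $x^*=p$ if and only if $x^*\in\Gamma$.

*Step 2. We estimate $v_n$.* Since $x_{n+1}\in C_{n+1}$,
$$(1-c)\|v_n\|\le\|y_n-x_n\|\le2\|x_{n+1}-x_n\|+\sqrt{\theta_n}.$$
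Thus $v_n\to0$, and (3.5) gives
$$(1-c)^2\sum_n\|v_n\|^2\le8d^2+2\sum_n\theta_n.\tag{3.6}$$

*Step 3. We prove all assertions except the sufficiency of (b).* Apply Lemma 3.2 at $x_n$, where $E\le2d\|v_n\|$. By (3.2), $x^*\in\Omega$ and $M_{t_n}x_n\to x^*$. The limit in (1.4) therefore equals $\|x^*-T(h)x^*\|$. So (1.4) holds exactly when $x^*\in\Gamma$.

Lemma 3.1 and (3.2) also give
$$\min\{1,t_n\}^2R(x_n)^2\le2(18K)^2d\,\|v_n\|.$$
Together with (3.6) this proves (3.4). If $x^*\notin\Gamma$, then $R(x_n)\to R(x^*)>0$. In that case $t_n\to0$, and if $\sum\theta_n<\infty$, then (a) fails.

*Step 4. Condition (b) is sufficient.* Suppose that $\sum\theta_n<\infty$, $V_2(\{r_n\})<\infty$ and $x^*\notin\Gamma$. We show that $V_2(\{t_n\})<\infty$.

By Step 3, $t_n\to0$ and $x^*\notin\mathrm{Fix}(\mathfrak T)$. Also $u_n\to x^*$, because $x^*\in\Omega$. Take $y,\kappa,\delta$ from Lemma 2.3 for the point $x^*$, and put
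$$\Phi(u,t)=\int_0^1\|T(t\xi)u-y\|^2d\xi .$$
On the set $\|u-x^*\|\le\delta$, $0<t\le\delta$, the function $\Phi$ is Lipschitz in $u$, uniformly in $t$. On the same set, Lemma 2.3 gives
$$|\Phi(u,t)-\Phi(u,t')|\ge\tfrac\kappa2|t-t'|.$$
By (2.2) and (3.1),
$$\Phi(u_n,t_n)=\|x_n+v_n-y\|^2+O(\|v_n\|)=\|x_n-y\|^2+O(\|v_n\|).$$
By (3.3), $\|u_m-u_n\|\le\|x_m-x_n\|+O(|r_m-r_n|)$. Hence there is a constant $K_2$ such that, for all large $m$ and $n$,
$$\begin{aligned}\tfrac\kappa2|t_m-t_n|&\le|\Phi(u_m,t_m)-\Phi(u_n,t_n)|+|\Phi(u_n,t_n)-\Phi(u_m,t_n)|\\&\le K_2\big(\|x_m-x_n\|+|r_m-r_n|+\|v_m\|+\|v_n\|\big).\end{aligned}$$
Square this inequality and sum along any increasing sequence of large indices. By (3.5) and (3.6), the sums are uniformly bounded. Since $\{t_n\}$ is bounded, $V_2(\{t_n\})<\infty$. ∎

**Remark** If $\Gamma$ is bounded, the tolerances $\theta_n$ of [2] tend to zero by (3.5). Theorem 3.3 therefore contains [2, Theorem 3.2]. If $\limsup ns_n>0$, condition (1.4) can simply be deleted from that theorem.

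We now turn to necessity. Put $\bar t_n=\sup_{j\ge n}t_j$.

**Theorem 3.4** Let $0\le\alpha_n\le c<1$, $r_n\equiv r>0$, $\theta_n\equiv0$ and $\gamma\in(0,2)$. Suppose that $\{t_n\}$ is positive and bounded, and that
$$\sum_n\Big(\bar t_n^{\,4}+\min\big\{|t_{n+1}-t_n|,\ \bar t_n^{\,2}\big\}\Big)<\infty.\tag{3.7}$$
Take $H_1=H_2=\ell^2$ and $A=I$. Then there are maximal monotone operators $B_1,B_2$, a semigroup $\mathfrak T$ of linear isometries and a point $x_0$ such that $\Gamma$ is nonempty and bounded, while (1.3) satisfies $\mathrm{dist}(x_n,\mathrm{Fix}(\mathfrak T))\ge1$ for all $n$.

In the example the semigroup rotates a plane, and the resolvent undoes this rotation up to a small remainder. Most of the resulting cuts are absorbed by new orthogonal directions. The use of a new direction at each step comes from the lower bounds of Nemirovski and Yudin [14]. Prescribing a monotone operator on the iterates and then extending it is a standard interpolation device; see [15].

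**Proof** Put $\beta_n=1-\alpha_n$, $\beta=1-c$ and $\eta=\beta/16$. The positive constants $c_1,c_2,c_3$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\beta$. We take $\varepsilon>0$ small in terms of $\beta$, and then $\omega>0$ small in terms of $\varepsilon$ and $\{t_n\}$. In particular, we require $\omega^2\bar t_1^{\,2}\le\varepsilon^4/2$. Put $\varphi_n=\omega t_n$.

*Step 1. We divide the indices into blocks.* Set $n_1=1$ and $\rho_1=1$. Given $n_k$ and $\rho_k$, let $I_k=\{n_k,\dots,m_k\}$ be the longest interval such that
$$|I_k|\le\max\{1,\varepsilon^8/\rho_k\},\qquad|\varphi_n-\varphi_{n_k}|\le\varepsilon^2\rho_k\quad(n\in I_k).\tag{3.8}$$
Put $n_{k+1}=m_k+1$ and $\rho_{k+1}=\max\{(1-\eta)\rho_k,\ \varepsilon^{-3}\omega^2\bar t_{n_{k+1}}^{\,2}\}$. Then $I_1=\{1\}$, and by induction
$$\omega^2\bar t_{n_k}^{\,2}\le\varepsilon^3\rho_k,\qquad(1-\eta)\rho_k\le\rho_{k+1}\le\rho_k,\qquad\rho_{k+1}=(1-\eta)\rho_k\ \text{ if }\rho_k\ge\varepsilon.\tag{3.9}$$

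We claim that $\sum\rho_k\le1+1/\eta$ for small $\omega$. The indices with $\rho_{k+1}=(1-\eta)\rho_k$ contribute at most $1/\eta$, by telescoping. For any other $k$ we have $\rho_k\le2\varepsilon^{-3}\omega^2\bar t_{n_{k+1}}^{\,2}$, and the maximality of $I_k$ leaves two cases.

- If $|I_k|\ge\varepsilon^8/(2\rho_k)$, then $\rho_k\le2\varepsilon^{-8}|I_k|\rho_k^2\le8\varepsilon^{-14}\omega^4\sum_{n\in I_k}\bar t_n^{\,4}$.
- Otherwise $\varepsilon^2\rho_k<\omega\sum_{n\in I_k}|t_{n+1}-t_n|$. Let $\zeta_n$ be the minimum in (3.7). Either $\zeta_n=|t_{n+1}-t_n|$ throughout $I_k$, or $\zeta_n=\bar t_n^{\,2}\ge\bar t_{n_{k+1}}^{\,2}$ for some $n\in I_k$. In both situations $\rho_k\le(\varepsilon^{-2}\omega+2\varepsilon^{-3}\omega^2)\sum_{n\in I_k}\zeta_n$.

The claim follows from (3.7).

*Step 2. We construct the orbit.* Write $\ell^2=\mathbb C\oplus\mathbb C^\perp$, where $\mathbb C$ is regarded as a real plane with orthonormal basis $1,i$. Choose orthonormal vectors $q$, $e_n$, $e_k'$ ($n,k\ge1$) in $\mathbb C^\perp$. For $k\ge2$ put
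$$G_k=\varepsilon\big(\sqrt{\rho_k}\,e_k'-\sqrt{\rho_{k-1}}\,e_{k-1}'\big),\qquad W_k=G_k+8\varphi_{n_k}i .$$
Then
$$\|G_k\|^2\asymp\|W_k\|^2\asymp\varepsilon^2\rho_k,\qquad\langle G_k,G_{k+1}\rangle=-\varepsilon^2\rho_k,\qquad\langle G_k,G_l\rangle=0\quad(|k-l|\ge2).$$
With numbers $h_k\ge\beta/4$ to be chosen, define the mutually orthogonal vectors
$$Y_k=h_kq+W_k,\qquad D_k=\frac{\|G_k\|^2}{h_k}\,q-G_k .$$

Call $n\in I_k$ *inner* if $n<m_k$. Inner indices occur only when $\rho_k\le\varepsilon^8$. Starting from $X_1=0$, define $v_n$ and $X_{n+1}$ for $n\in I_k$ by
$$\begin{array}{lll}
n=n_k<m_k: & v_n=\rho_k\big(Y_k/h_k+\varepsilon^{-3}D_k\big), & X_{n+1}=X_n+\lambda_nD_k;\\[3pt]
n_k<n<m_k: & v_n=\rho_k\big(Y_k/h_k+\tfrac12\varepsilon^{-3}D_k\big)+\varepsilon^3\lambda_ne_n, & X_{n+1}=X_n+\lambda_ne_n;\\[3pt]
n=m_k: & v_n=\rho_kY_{k+1}/h_{k+1}, & X_{n+1}=Y_{k+1}.
\end{array}$$
The numbers $\lambda_n>0$ and $h_{k+1}$ are chosen successively so that
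$$\langle v_n,X_{n+1}-X_n\rangle=\delta_n,\qquad\text{where }\delta_n=\tfrac12\beta_n\|v_n\|^2.\tag{3.10}$$

We check that this is possible. Write $a_n=\langle X_n,q\rangle$.

- In the first line, $\|v_n\|\asymp\rho_k$ and $\|D_k\|^2\asymp\varepsilon^2\rho_k$. Equation (3.10) reads $\rho_k\varepsilon^{-3}\lambda_n\|D_k\|^2=\delta_n$, so $\lambda_n\asymp\varepsilon$.
- In the second line, (3.10) reads $\varepsilon^3(2-\beta_n\varepsilon^3)\lambda_n^2=\beta_n\rho_k^2\|Y_k/h_k+\frac12\varepsilon^{-3}D_k\|^2$, so $\lambda_n^2\asymp\varepsilon^{-3}\rho_k^2$.
- In the third line, (3.10) is the following equation for $h=h_{k+1}$:
$$h-a_n=\frac{\beta_n\rho_k}2+\frac{\beta_n\rho_k\|W_{k+1}\|^2}{2h^2}-\frac{\langle W_{k+1},W_{k+1}-X_n\rangle}h .$$
For $h\ge\beta/4$ the last two terms are $O(\varepsilon^2\rho_k)$. The intermediate value theorem gives a solution with
$$\beta\rho_k/4\le h_{k+1}-a_{m_k}\le\rho_k.\tag{3.11}$$

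Thus $\{a_n\}$ is nondecreasing, and $\beta/4\le a_n\le2\sum\rho_k=O(1)$ for $n\ge2$. In particular $h_k\asymp1$. For $n\in I_k$ with $k\ge2$,
$$X_n=Y_k+\mu_nD_k+\sum_{n_k<j<n}\lambda_je_j,\qquad0\le\mu_n=O(\varepsilon),\tag{3.12}$$
and $\|X_n\|=O(1)$ by (3.8). For every $k$ and $n\in I_k$, put $\tilde v_n=v_n-\rho_kq$. The definitions give
$$\|\tilde v_n\|^2=O\big(\varepsilon^2\rho_k^2(\varepsilon+\rho_k)\big),\qquad\langle v_n,q\rangle\ge\rho_k,\qquad\beta\rho_k^2/2\le\delta_n\le\rho_k^2.\tag{3.13}$$

We record two estimates for $n\in I_k$ and $n'\in I_l$, where $k,l\ge2$ and $k\ne l$. By (3.12),
$$\langle D_k,X_{n'}\rangle=\|G_k\|^2\frac{a_{n'}}{h_k}-(1-\mu_{n'})\langle G_k,G_l\rangle\ge c_1\varepsilon^2\rho_k,\qquad\langle D_k,X_n\rangle=O(\varepsilon^3\rho_k).$$
Also $\langle W_k,X_{n'}-X_n\rangle\ge-O(\varepsilon^2\rho_k)$ and $\langle e_n,X_{n'}-X_n\rangle=0$. Hence
$$\langle\tilde v_n,X_{n'}-X_n\rangle\ge\frac{c_1\rho_k^2}{2\varepsilon}-O(\rho_k^2)\ge\rho_k^2\qquad\text{if $n$ is inner.}\tag{3.14}$$
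For $n=m_k$ the same inner product equals
$$\frac{\rho_k}{h_{k+1}}\Big[(1-\mu_n)\varepsilon^2\rho_k+(1-\mu_{n'})\langle G_{k+1},G_l\rangle+64\varphi_{n_{k+1}}(\varphi_{n_l}-\varphi_{n_k})\Big].$$
The last term in brackets is at least $-64\varepsilon^3\rho_k$ by (3.9). The middle term is nonnegative unless $l=k+2$, and then it is at least $-\varepsilon^2\rho_k$. So, for $n=m_k$,
$$\langle\tilde v_n,X_{n'}-X_n\rangle\ge\begin{cases}c_2\varepsilon^2\rho_k^2,&l\ne k+2,\\-O(\varepsilon^3\rho_k^2),&l=k+2.\end{cases}\tag{3.15}$$

*Step 3. The orbit consists of projections.* Put $L_j=\{X:\langle v_j,X-X_j\rangle\ge\delta_j\}$. We show that $X_n$ is the point of least norm in $\bigcap_{j<n}L_j$.

We first check that $X_n\in L_j$ for $j<n$. Let $j\in I_k$.

- Let $j$ be inner. If $n\in I_k$, then $X_n-X_{j+1}\perp v_j$, so $X_n\in\partial L_j$ by (3.10). If $n$ lies in a later block, then (3.14) and $a_n\ge a_j$ give $\langle v_j,X_n-X_j\rangle\ge\rho_k^2\ge\delta_j$.
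- Let $j=m_k$. Then $X_n\in L_j$ means that $\langle Y_{k+1},X_n-Y_{k+1}\rangle\ge0$. For $n\in I_{k+1}$ equality holds, by (3.12). For later $n$, (3.11) shows that this inner product is at least $(\beta/4)^2\rho_{k+1}-O(\varepsilon^2\rho_{k+1})>0$.

Now let $n\in I_k$ with $k\ge2$. We have just seen that $X_n\in\partial L_j$ for $m_{k-1}\le j<n$. It suffices to write $X_n$ as a nonnegative combination of the corresponding $v_j$, for then $\langle X_n,X-X_n\rangle\ge0$ on $\bigcap_{j<n}L_j$.

The vector $Y_k$ is a positive multiple of $v_{m_{k-1}}$, which settles the case $n=n_k$. For $n>n_k$ put
$$N=\varepsilon^{-3}\rho_k(n-n_k-1)\le\varepsilon^5,\qquad\nu=\lambda_{n_k}-\tfrac12\varepsilon^{-3}N\asymp\varepsilon .$$
Substitution in (3.12) gives
$$X_n=\Big(1-\frac{N+\varepsilon^3\nu}{h_k}\Big)Y_k+\frac{\varepsilon^3\nu}{\rho_k}\,v_{n_k}+\varepsilon^{-3}\sum_{n_k<j<n}v_j ,$$
and all the coefficients are positive.

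*Step 4. We prove a monotonicity inequality.* Let $m<n$, $m\in I_k$ and $n\in I_l$. We claim that
$$Q:=\langle v_m-v_n,X_n-X_m\rangle\ge2\|v_m-v_n\|^2+c_3\varepsilon^2\rho_k^2.\tag{3.16}$$
By (3.13),
$$2\|v_m-v_n\|^2\le3(\rho_k-\rho_l)^2+O\big(\varepsilon^2\rho_k^2(\varepsilon+\rho_k)\big).\tag{3.17}$$

Suppose that $l=k$. Then $\langle v_m,X_n-X_m\rangle=\delta_m$. The number $\langle v_n,X_n-X_m\rangle$ is zero if $m>n_k$. If $m=n_k$, it equals $\delta_m/2$ for inner $n$, and it is $O(\varepsilon^3\rho_k^2)$ for $n=m_k$. Hence $Q\ge\beta\rho_k^2/4$, and (3.16) follows.

Suppose that $l>k$. By (3.11) and (3.9),
$$a_n-a_m\ge\frac\beta4\sum_{k\le j<l}\rho_j\ge4(\rho_k-\rho_l).$$
Therefore
$$Q\ge4(\rho_k-\rho_l)^2+\tilde Q,\qquad\tilde Q=\langle\tilde v_m,X_n-X_m\rangle+\langle\tilde v_n,X_m-X_n\rangle.$$
If $k\ge2$, then (3.14) and (3.15) give $\tilde Q\ge\frac12c_2\varepsilon^2\rho_k^2$. In the exceptional case $l=k+2$ this bound comes from the second summand, since $\rho_l^2\ge(1-\eta)^4\rho_k^2\ge\frac34\rho_k^2$. If $k=1$, then $\tilde Q=O(\varepsilon)$ by (3.13).

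When $\rho_k<\varepsilon$, we have $k\ge2$, and $\tilde Q$ absorbs the error $O(\varepsilon^3\rho_k^2)$ in (3.17). When $\rho_k\ge\varepsilon$, the spare term $(\rho_k-\rho_l)^2\ge\eta^2\rho_k^2$ absorbs all errors, since they are $O(\varepsilon\rho_k^2)$. This proves (3.16).

*Step 5. We define the problem.* Let $T(s)$ be multiplication by $e^{2i\omega s}$ on $\mathbb C$ and the identity on $\mathbb C^\perp$. Then $\mathrm{Fix}(\mathfrak T)=\mathbb C^\perp$. On $\mathbb C$, the inverse of $M_{t_n}$ is multiplication by $\varphi_n\cot\varphi_n-i\varphi_n$. Put $x_0=1\in\mathbb C$ and
$$x_n=x_0+X_n,\qquad z_n=x_n+v_n,\qquad g_n=(1-\varphi_n\cot\varphi_n+i\varphi_n)P_{\mathbb C}z_n,$$
$$u_n=z_n-g_n,\qquad f_n=x_n-u_n=g_n-v_n .$$
Thus $M_{t_n}u_n=z_n$.

For $n\in I_k$ we have $P_{\mathbb C}z_n=1+O(\omega\bar t_{n_k})$. Hence $g_n=i\varphi_{n_k}+O(\varepsilon^2\rho_k)$, by (3.8) and (3.9).

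Take $m<n$ as in Step 4, first with $k\ge2$, and put $\psi=\varphi_{n_k}-\varphi_{n_l}$. Then $P_{\mathbb C}(x_m-x_n)=8i\psi$, and $g_m-g_n=i\psi+\xi$ with $|\xi|=O(\varepsilon^2\rho_k)$. Consequently
$$\langle g_m-g_n,x_m-x_n\rangle-2\|g_m-g_n\|^2\ge4\psi^2-8|\psi||\xi|-4|\xi|^2\ge-8|\xi|^2\ge-O(\varepsilon^4\rho_k^2).$$
The final bound also holds for $k=1$, since then $g_m-g_n$ and $P_{\mathbb C}(x_m-x_n)$ are $O(\omega\bar t_1)=O(\varepsilon^2)$. Adding (3.16), we obtain
$$\langle f_m-f_n,x_m-x_n\rangle\ge2\|g_m-g_n\|^2+2\|v_m-v_n\|^2\ge\|f_m-f_n\|^2 .$$
Equivalently, $\langle f_m-f_n,u_m-u_n\rangle\ge0$.

Next, $\langle g_n,z_n\rangle\ge0$ because $\varphi_n\cot\varphi_n\le1$. So for $n\in I_k$,
$$\langle f_n,u_n\rangle\ge-\|g_n\|^2-\|v_n\|\|u_n\|\ge-O(\rho_k),\qquad-\langle f_n,q\rangle=\langle v_n,q\rangle\ge\rho_k .$$
A sufficiently large positive multiple $p$ of $q$ therefore satisfies $\langle f_n,u_n-p\rangle\ge0$ for all $n$.

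We have shown that $\{(u_n,f_n/r):n\ge1\}\cup\{(p,0)\}$ is a monotone set. Let $B_1$ be a maximal monotone extension of it. Let $B_2$ be the normal cone operator of a closed ball containing $p$ and all the $x_n$. Then $\Gamma$ is bounded and contains $p$, and $U_rx_n=J_r^{B_1}x_n=u_n$.

At the point $x_n$, the scheme produces $y_n=x_n+\beta_nv_n$ and the half-space
$$\{z:\|y_n-z\|\le\|x_n-z\|\}=x_0+L_n .$$
By Step 3 and induction, $\{x_n\}$ is the sequence generated by (1.3). Since $P_{\mathbb C}x_n$ has real part $1$, the distance from $x_n$ to $\mathrm{Fix}(\mathfrak T)$ is at least $1$. ∎

To combine the two theorems, fix $r>0$ and $\{\alpha_n\}\subset[0,c]$ with $c<1$. Call a positive sequence $\{t_n\}$ *admissible* if (1.3), with $s_n=t_n/n$, $r_n\equiv r$ and $\theta_n\equiv0$, converges to $P_\Gamma x_0$ for all Hilbert spaces, all data satisfying (i) and all $x_0$.

**Theorem 3.5** Let $\{\tau_n\}$ be positive and nonincreasing.

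(1) Let $t_n=\tau_nw_n$, where $\{w_n\}$ takes finitely many positive values. Then $\{t_n\}$ is admissible if and only if
$$\sum_n\big[t_n^4+(t_{n+1}-t_n)^2\big]=\infty.\tag{3.18}$$
In particular, $\{\tau_n\}$ itself is admissible if and only if $\sum\tau_n^4=\infty$.

(2) There is an admissible sequence with $t_n\le\tau_n$ for all $n$ if and only if $\sum\tau_n^2=\infty$.

(3) For an arbitrary positive sequence $\{t_n\}$, all its rearrangements are admissible if and only if $\sum\min\{1,t_n\}^4=\infty$.

**Proof** (1) The sequence is bounded, so (3.18) implies (a) or (b) of Theorem 3.3.

Suppose that the series converges. Since $\bar t_n$ is at most a constant multiple of $t_n$, we have $\sum\bar t_n^{\,4}<\infty$. In the identity
$$t_{n+1}-t_n=\tau_n(w_{n+1}-w_n)-w_{n+1}(\tau_n-\tau_{n+1}),$$
the last term is absolutely summable. Hence $|t_{n+1}-t_n|$ is summable over the indices with $w_{n+1}=w_n$. Moreover $\tau_n(w_{n+1}-w_n)$ is square summable, so $\bar t_n^{\,2}$ is summable over the remaining indices. Thus (3.7) holds, and Theorem 3.4 applies.

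(2) If $\sum\tau_n^2<\infty$ and $t_n\le\tau_n$, then $\bar t_n\le\tau_n$, so (3.7) holds. If $\sum\tau_n^2=\infty$, take $t_n=\tau_n$ for odd $n$ and $t_n=\tau_n/2$ for even $n$. Then $t_n-t_{n+1}\ge\tau_n/2$ for odd $n$, so (3.18) holds.

(3) Sufficiency follows from Theorem 3.3(a). If the series converges, then $t_n\to0$. The sequence then has a nonincreasing rearrangement, which is not admissible by (1). ∎

**Remark** Theorems 3.3 and 3.4 do not decide every sequence. Admissibility is left open when (a), (b) and (3.7) all fail. Necessity has been proved only for constant $r_n$ and $\theta_n=0$, and the example is infinite-dimensional.

## 4 Applications

In this section $\mathfrak T$ is a nonexpansive semigroup on $H_1$ and $\gamma$ is as in (1.2). The parameters satisfy assumption (ii) of Section 3, $\theta_n=0$, and either (a) or (b) of Theorem 3.3 holds.

### 4.1 Split optimization problems

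Let $f$ and $g$ be proper, convex, lower semicontinuous functions on $H_1$ and $H_2$. Let $\Gamma_1$ be the set of $x\in\mathrm{Fix}(\mathfrak T)$ such that $x$ minimizes $f$ and $Ax$ minimizes $g$.

**Theorem 4.1** If $\Gamma_1\ne\emptyset$, then (1.3) with $B_1=\partial f$ and $B_2=\partial g$ converges strongly to $P_{\Gamma_1}x_0$.

**Proof** The subdifferentials are maximal monotone, and their zeros are the minimizers [10]. Apply Theorem 3.3. ∎

### 4.2 Split variational inequality problems

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, with normal cone operators $N_C$ and $N_Q$. Let $F_j:H_j\to H_j$ ($j=1,2$) be monotone and continuous. Let $\Gamma_2$ be the set of $x\in C\cap\mathrm{Fix}(\mathfrak T)$ such that $Ax\in Q$ and
$$\langle F_1x,z-x\rangle\ge0\quad(z\in C),\qquad\langle F_2(Ax),y-Ax\rangle\ge0\quad(y\in Q).$$

**Theorem 4.2** If $\Gamma_2\ne\emptyset$, then (1.3) with $B_1=F_1+N_C$ and $B_2=F_2+N_Q$ converges strongly to $P_{\Gamma_2}x_0$.

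**Proof** Both operators are maximal monotone [16], and their zeros are the solutions of the two inequalities. Apply Theorem 3.3. ∎
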